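# Short Proofs for Optimal Multiscale Tests of Qualitative Hypotheses

Claude

*Autonomous unpublished manuscript*

**Keywords and phrases:** adaptivity, dyadic tree, Lévy's modulus of continuity, monotonicity, size bias.

**Abstract.** Let a function on the unit interval be observed in Gaussian white noise. Dümbgen and Spokoiny constructed multiscale tests of qualitative hypotheses about this function and proved them sharply optimal, by way of an extension of Lévy's modulus of continuity. We give short proofs of the optimality theorems and of that extension. The latter follows, with an explicit tail bound, from one union bound over one dyadic tree. The minimax lower bounds follow from a coupling inequality and bounded convergence.

## 1 Introduction

The data are

$$Y(t) = \int_0^t f(x)\,dx + n^{-1/2}W(t), \qquad 0\le t\le 1,$$

with unknown $f\in L^1[0,1]$, known $n\ge1$ and a standard Brownian motion $W$. The null hypothesis $H_o$ is a shape constraint, such as $H_\le$ ($f\le0$), $H_\uparrow$ ($f$ non-decreasing) or convexity.

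Dümbgen and Spokoiny (1998), cited below as DS, showed that kernel estimators of all bandwidths can be combined into one test which attains the exact minimax detection boundary. Most of the difficulty lies in their Theorem 4.1, a refinement of Lévy's modulus for sub-Gaussian processes. We prove that theorem and both optimality theorems at full strength.

The proof of Theorem 4.1 in DS starts from an Orlicz-norm maximal inequality (van der Vaart and Wellner 1996, Theorem 2.2.4). It then splits the scales into bands, builds a net for each band, compares variances at neighbouring points, and tunes three band-dependent parameters. The theorem was carried over to pseudometric spaces by Dümbgen and Spokoiny (2001), and extended by Dümbgen and Walther (2008) and by Datta and Sen (2018), whose proof starts from the same kind of maximal inequality. Köhne and Mies (2025) treat the multiplicative normalization of Lévy's classical theorem by dyadic chaining.

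Here a single tree of dyadic squares serves all scales. Each square is represented by its point of *smallest scale*, so no variances have to be compared. A point of scale $h$ is approximated at the last level $m$ with $h\le m^2 2^{-m}$, and the error is a geometric series. No maximal inequality is needed.

For the lower bounds, DS use a law of large numbers for triangular arrays, a fractional moment estimate and, for $H_\uparrow$, a product prior. We replace these by one inequality, Lemma 6.1, which for $H_\uparrow$ is applied twice.

Several ingredients are borrowed. Dyadic telescoping is Kolmogorov's. The use of a grid slightly finer than the scale goes back to Lévy and is central in DS; see Walther and Perry (2021) for weighted union bounds on such grids. Mixtures of disjoint bumps come from Ingster (1993) and Lepski and Tsybakov (2000). The coupling in Lemma 6.1 is the usual way to size-bias a sum of independent terms (cf. Goldstein and Rinott 1996). The arguments for the level, the power and the boundary kernels are condensed from DS. Apart from elementary facts, we quote only the Cameron–Martin formula and the law of the iterated logarithm.

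The tests are recalled in Section 2 and their optimality in Section 3. Section 4 states the modulus of continuity, and Section 5 its abstract form. Section 6 contains the proofs. Theorems 2.1, 3.1, 3.2 and 4.1 are numbered as in DS.

## 2 Definition of the tests

Let $k$ be a function of finite total variation $\mathrm{TV}(k)$ which vanishes outside $[-1,1]$, with $\tau^2:=\int k^2>0$. For $0<h\le1/2$ and $t\in[h,1-h]$ put $k_{h,t}(x):=h^{-1}k((x-t)/h)$. For the *triangular kernel* $k(x)=(1-|x|)^+$, where $\tau^2=2/3$, this is extended to all $t\in[0,1]$ by

$$k_{h,t}(x) := k\Big(\frac{x-t}{h}\Big)\Big/\int_0^1k\Big(\frac{y-t}{h}\Big)dy,\qquad 0\le x\le1 .$$

The denominator is at least $h/2$, so this is a probability density bounded by $2/h$. Write

$$b(h):=(2\tau^2\log(1/h))^{1/2},\qquad \ell(h):=\log\log(e^e/h),\qquad D(h):=\frac{\ell(h)}{(\log(e/h))^{1/2}} .$$

Stochastic integrals of kernels are taken in their continuous version (6.5).

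**Theorem 2.1** *With probability one,*

$$\sup_{0<h\le1/2,\ t\in[h,1-h]} D(h)^{-1}\Big(h^{1/2}\Big|\int k_{h,t}\,dW\Big|-b(h)\Big)<\infty .$$

*For the triangular kernel, $t$ may range over all of $[0,1]$.*

Each test statistic of DS has the form

$$T:=\sup_{0<h\le1/2}\ \sup_{v\in\mathcal V_h} D(h)^{-1}\Big((nh)^{1/2}\int v\,dY-b(h)\Big),$$

with one of the families $\mathcal V_h$ given below. Let $d(\alpha)$, $0<\alpha<1$, be the $(1-\alpha)$-quantile of $T$ when $f=0$. It does not depend on $n$, and it is finite by Theorem 2.1. The test rejects if $T>d(\alpha)$.

### 2.1 Lipschitz alternatives

Let $H_o$ be $H_\le$ or $H_\uparrow$. The alternative $H_A(L,c)$ consists of all $L$-Lipschitz functions $g$ on $[0,1]$ with $\inf_{f_o\in H_o}\|g-f_o\|_\infty\ge c$. One takes the triangular kernel and

$$\mathcal V_h:=\begin{cases}\{k_{h,t}:0\le t\le1\} & \text{for } H_\le,\\ \{(k_{h,s}-k_{h,t})/2:0\le s<t\le1\} & \text{for } H_\uparrow.\end{cases}$$

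### 2.2 Alternatives given by a test signal

Now $k$ is any kernel as above (the signal $\psi$ of DS), and $\mathcal V_h:=\{k_{h,t}:h\le t\le1-h\}$. It is assumed that $\int vf_o\le0$ for all $h$, all $v\in\mathcal V_h$ and all $f_o\in H_o$. The alternative is

$$\widetilde H_A(h,c):=\Big\{g\in L^1[0,1]:\sup_{v\in\mathcal V_h}\int vg\ge c\tau^2\Big\}.$$

**Proposition 2.2** *In both settings the test has level $\alpha$, that is, $\mathbb P_{f_o}\{T>d(\alpha)\}\le\alpha$ for all $f_o\in H_o$.*

## 3 Optimality of the tests

**Theorem 3.1** *In the setting of Section 2.1, fix $L,\lambda>0$ and put $c_n:=\lambda(Ln^{-1}\log n)^{1/3}$.*

(a) *For $\lambda>1$,*
$$\lim_{n\to\infty}\ \inf_{g\in H_A(L,c_n)}\mathbb P_g\{T>d(\alpha)\}=1 .$$

(b) *For $\lambda<1$ and arbitrary tests $\phi_n$ of level $\alpha$,*
$$\limsup_{n\to\infty}\ \inf_{g\in H_A(L,c_n)}\mathbb E_g\phi_n\le\alpha .$$

The statistic $T$ does not involve $L$, so the test is adaptive.

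**Theorem 3.2** *In the setting of Section 2.2, fix $\lambda>0$ and put $c_{n,h}:=\lambda\big(2\log(1/h)/(\tau^2nh)\big)^{1/2}$. The following statements are uniform in $n\ge1$.*

(a) *For $\lambda>1$,*
$$\lim_{h\downarrow0}\ \inf_{g\in\widetilde H_A(h,c_{n,h})}\mathbb P_g\{T>d(\alpha)\}=1 .$$

(b) *For $\lambda<1$ and arbitrary tests $\phi_h$,*
$$\limsup_{h\downarrow0}\Big(\inf_{g\in\widetilde H_A(h,c_{n,h})}\mathbb E_g\phi_h-\mathbb E_0\phi_h\Big)\le0 .$$

## 4 The extension of Lévy's modulus of continuity

**Theorem 4.1** *Let $X$ be a separable process indexed by an arbitrary set $\Pi\subset\,]0,1]\times[0,1]$. Assume that there are constants $K,L,M>0$ such that, for all $(h,t),(h',t')\in\Pi$ and $\eta\ge0$,*

$$\mathbb P\{|X(h,t)|>h^{1/2}\eta\}\le Ke^{-\eta^2/2},\tag{4.1}$$

$$\mathbb P\big\{|X(h,t)-X(h',t')|>(|h-h'|+|t-t'|)^{1/2}\eta\big\}\le Le^{-M\eta^2}.\tag{4.2}$$

*Then*

$$S(X):=\sup_{(h,t)\in\Pi}\frac{X(h,t)^2/h-2\log(1/h)}{\ell(h)}$$

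*satisfies, for every $r\ge5$,*

$$\mathbb P\{S(X)>36r\}\ \le\ \sum_{m\ge4}\Big(Km^{2-r}+L\,4^{m+1}e^{-Mrm/2}\Big).\tag{4.3}$$

*The bound depends only on $r,K,L,M$ and tends to zero as $r\to\infty$. In particular, $S(X)<\infty$ almost surely.*

**Remark.** Separability is a tacit assumption in DS, since the maximal inequality quoted there requires it. It cannot be omitted: with $U$ uniform on $[0,1]$, the process $X(h,t)=1\{t=U\}$ satisfies (4.1) and (4.2), yet $S(X)=\infty$. It holds whenever $\Pi$ is countable or $X$ has continuous paths.

## 5 A further development

The brevity of the proof is not due to the special index set. The same argument gives the abstract theorems of Dümbgen and Spokoiny (2001, Theorem 6.1) and Datta and Sen (2018, Theorem 2.2), with the tail condition read as two-sided. Their assumption $\sigma(a')^2\le\sigma(a)^2+\rho(a,a')^2$ is not needed. Nothing else in this paper depends on this section.

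**Theorem 5.1** *Let $X$ have continuous paths on a pseudometric space $(\Pi,\rho)$, and let $\sigma:\Pi\to\,]0,1]$. Assume that, for all $a,a'\in\Pi$ and $\eta\ge0$,*

$$\mathbb P\{|X(a)|>\sigma(a)\eta\}\le Ke^{-\eta^2/2},\qquad \mathbb P\{|X(a)-X(a')|>\rho(a,a')\eta\}\le Le^{-M\eta^2}.$$

*Assume also that, for all $\xi,\delta\in\,]0,1]$, any subset of $\{\sigma^2\le\delta\}$ with mutual distances greater than $(\xi\delta)^{1/2}$ has at most $A\xi^{-B}\delta^{-V}(\log(e/\delta))^p$ points, where $A,B,V>0$ and $p\ge0$. Then*

$$\mathbb P\Big\{\sup_{a\in\Pi}\frac{X(a)^2/\sigma(a)^2-2V\log(1/\sigma(a)^2)}{\ell(\sigma(a)^2)}>R\Big\}\to0\quad\text{as } R\to\infty,$$

*at a rate depending only on $K,L,M,A,B,V,p$.*

## 6 Proofs

**Proof of Proposition 2.2.** If $\int vf_o\le0$ for all $h$ and $v\in\mathcal V_h$, then replacing $f_o$ by $0$ can only increase $T$, and the claim follows. This inequality needs proof only for $H_\uparrow$ in Section 2.1, where $v=(k_{h,s}-k_{h,t})/2$ with $s<t$.

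The triangular kernel is log-concave, so the ratio $k_{h,t}/k_{h,s}\in[0,\infty]$ is non-decreasing on the set where it is not $0/0$. Hence $v\ge0$ to the left of some point $x_o$ and $v\le0$ to its right. As $\int v=0$, we get $\int vf_o=\int v\,(f_o-f_o(x_o))\le0$. □

Theorems 3.1 and 3.2 are proved together. For the first put $c:=c_n$ and $h:=c/L$, and let $n\to\infty$. For the second put $c:=c_{n,h}$, and let $h\downarrow0$. In both cases $h\to0$. Define

$$w:=c\tau(nh)^{1/2},\qquad \theta:=w\,(2\log(1/h))^{-1/2}.$$

In Theorem 3.1 we have $w^2=(2/3)\lambda^3\log n$ and $\log(1/h)\sim(\log n)/3$, so $\theta\to\lambda^{3/2}$. In Theorem 3.2 we have $\theta=\lambda$, and none of the bounds below depends on $n$.

**Proof of Theorems 3.1 (a) and 3.2 (a).** We first show that for each $g$ in the alternative,

$$\int vg\ge c\tau^2\quad\text{for some } v\in\mathcal V_h.\tag{6.1}$$

For $\widetilde H_A(h,c)$ this is the definition, because $\int k_{h,t}\,g$ is continuous in $t$.

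Let $g\in H_A(L,c)$. The inequality $\int_0^s(1-y)(y-1/3)\,dy=-s(1-s)^2/3\le0$, used on each side of $t$, gives $\int k_{h,t}(x)|x-t|\,dx\le h/3$. Therefore

$$\Big|\int k_{h,t}\,g-g(t)\Big|\le Lh/3=c/3\qquad\text{for all } t\in[0,1].$$

If $H_o=H_\le$, comparison with $\min(g,0)$ shows that $g(t)\ge c$ for some $t$. If $H_o=H_\uparrow$, let $2\gamma:=\max_{s\le t}(g(s)-g(t))$. The non-decreasing function $t\mapsto\max_{s\le t}g(s)-\gamma$ is within $\gamma$ of $g$, so $\gamma\ge c$. Thus $(g(s)-g(t))/2\ge c$ for some $s<t$. In either case (6.1) follows, since $c-c/3=c\tau^2$.

For $v$ as in (6.1), the variable $(nh)^{1/2}\int v\,dY$ has mean at least $\tau w=\theta b(h)$ and variance $h\int v^2\le\max(2,\tau^2)$. If the test accepts, this variable is at most $b(h)+d(\alpha)D(h)$. The gap $(\theta-1)b(h)-d(\alpha)D(h)$ tends to infinity, because $b(h)\to\infty$ and $D(h)\to0$. Chebyshev's inequality completes the proof. □

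The lower bounds rest on the following inequality.

**Lemma 6.1** *Let $g_1,\dots,g_N\in L^2[0,1]$ be orthogonal with $n\int g_j^2=w^2$, $w>0$, and let $\Gamma$ be standard Gaussian. For any $f\in L^1[0,1]$ and any test $\phi$,*

$$\min_j\mathbb E_{f+g_j}\phi\le\mathbb E_f\phi+\varepsilon,\qquad\text{where}\quad \varepsilon:=\Big(\mathbb E\min\big\{1,N^{-1}e^{w\Gamma+w^2/2}\big\}\Big)^{1/2}.$$

**Proof of Lemma 6.1.** The drift $f$ can be absorbed into $\phi$, so let $f=0$. Under $\mathbb P_0$ the variables $\Gamma_j:=(n/w)\int g_j\,dY$ are independent and standard Gaussian. Passing to $\mathbb P_{g_j}$ adds $w$ to $\Gamma_j$ and leaves the others unchanged. The Cameron–Martin formula states that $d\mathbb P_{g_j}/d\mathbb P_0=e^{w\Gamma_j-w^2/2}$.

Let $\Lambda$ be the average of these $N$ densities, and $U:=(1-\Lambda)^+$. Since $\mathbb E_0\Lambda=1$,

$$\min_j\mathbb E_{g_j}\phi-\mathbb E_0\phi\le\mathbb E_0[(\Lambda-1)\phi]\le\mathbb E_0(\Lambda-1)^+=\mathbb E_0U .$$

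Moreover,

$$(\mathbb E_0U)^2\le\mathbb E_0U^2=\mathbb E_0[(1-\Lambda)U]=\frac1N\sum_j\big(\mathbb E_0U-\mathbb E_{g_j}U\big).$$

Adding $w$ to $\Gamma_j$ raises $\Lambda$ by at most $N^{-1}e^{w\Gamma_j+w^2/2}$. It lowers $U$ by at most this amount, and also by at most $1$. So each summand is at most $\varepsilon^2$. □

**Proof of Theorems 3.1 (b) and 3.2 (b).** Put $N:=\lfloor1/(4h)\rfloor$ and $g_j(x):=c\,k(x/h-2j+1)$ for $1\le j\le2N$. These bumps live on non-overlapping subintervals of $[0,1]$, and $n\int g_j^2=w^2$. The ratio $w^2/(2\log N)$ has a limit below $1$, so $w\Gamma+w^2/2-\log N\to-\infty$ for every value of $\Gamma$. By bounded convergence, $\varepsilon\to0$.

In Theorem 3.2, and for $H_\le$ in Theorem 3.1, every $g_j$ belongs to the alternative. Lemma 6.1 with $f=0$ gives the claim.

For $H_\uparrow$, the lemma first yields $i\le N$ with $\mathbb E_{g_i}\phi_n\le\alpha+\varepsilon$. Applied again, with $f=g_i$ and the functions $-g_{N+1},\dots,-g_{2N}$, it yields $j>N$ with $\mathbb E_{g_i-g_j}\phi_n\le\alpha+2\varepsilon$. The function $g_i-g_j$ is $L$-Lipschitz and falls from $c$ to $-c$, so it lies in $H_A(L,c)$. □

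**Proof of Theorem 4.1.** By separability and monotone convergence we may assume that $\Pi$ is finite.

*The tree.* At level $m$, divide $]0,1]\times[0,1]$ into the $4^m$ dyadic squares of side $2^{-m}$. Their sides are left-open, except that $t=0$ is attached to the first interval. For $a=(h,t)\in\Pi$, let $a_m$ be the lexicographically smallest point of $\Pi$ in the level-$m$ square containing $a$. Then the first coordinate of $a_m$ is at most $h$, and $a_m=a$ for large $m$.

*The union bound.* Put $u_m:=(2\log(2^mm^r))^{1/2}$. Consider the event that, for all $a=(h,t)\in\Pi$ and all $m\ge4$,

$$|X(a_m)|\le h^{1/2}u_m\qquad\text{whenever } h\le m^22^{-m},\tag{6.2}$$

$$|X(a_{m+1})-X(a_m)|\le(rm2^{-m})^{1/2}.\tag{6.3}$$

Fix $m$. The strip $\{h\le m^22^{-m}\}$ consists of $m^22^m$ squares. By (4.1), the representative $(h',t')$ of such a square violates $|X(h',t')|\le h'^{1/2}u_m$ with probability at most $K2^{-m}m^{-r}$. As $h'\le h$, condition (6.2) fails with probability at most $Km^{2-r}$.

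There are at most $4^{m+1}$ pairs $(a_m,a_{m+1})$, each lying in one square of side $2^{-m}$. By (4.2) with $\eta^2=rm/2$, condition (6.3) fails with probability at most $L4^{m+1}e^{-Mrm/2}$.

Summing over $m$ gives the series in (4.3), which tends to zero as $r\to\infty$ by dominated convergence. It remains to show that (6.2) and (6.3) imply $S(X)\le36r$.

*The stopping level.* Given $a=(h,t)$, let $m$ be the largest integer with $h\le m^22^{-m}$. Then $m\ge4$, and maximality gives $2^{-m}\le2h/m^2$. From level $4$ on, consecutive bounds in (6.3) have ratio at most $(5/8)^{1/2}<4/5$. Telescoping from $a_m$ to $a$ therefore yields

$$h^{-1/2}|X(a)|\le u_m+5(rm2^{-m}/h)^{1/2}\le u_m+(50r/m)^{1/2}.\tag{6.4}$$

Since $m^2\le2^m$ and $r\ge5$, we have $u_m^2\le(2+r)m\log2\le rm$. Squaring (6.4), and then using $2^m\le m^2/h$, we obtain

$$X(a)^2/h\ \le\ u_m^2+2\sqrt{50}\,r+50r/4\ \le\ 2\log(1/h)+2(r+2)\log m+27r .$$

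Finally, $m^2\le5e^{m/3}$ and $2^{-m}\le e^{-2m/3}$ give $h\le5e^{-m/3}$. Hence $m\le3\log(e^e/h)$, and $\log m\le3\ell(h)$ because $\ell(h)\ge1$. As $2(r+2)\le3r$, it follows that $X(a)^2/h-2\log(1/h)\le36r\,\ell(h)$. □

**Proof of Theorem 2.1.** Outside a countable set, $k(x)=\mu(]-\infty,x])$, where $\mu$ is a signed measure on $[-1,1]$ with total mass $0$ and total variation at most $\mathrm{TV}(k)$. Extend $W$ by $0$ to the left of $0$ and by $W(1)$ to the right of $1$. Integration by parts gives

$$X(h,t):=\int_0^1k\Big(\frac{x-t}{h}\Big)dW(x)=-\int W(t+hy)\,\mu(dy).\tag{6.5}$$

The right side is a continuous centered Gaussian process with variance at most $\tau^2h$. By Minkowski's inequality, $X(h,t)-X(h',t')$ has standard deviation at most $\mathrm{TV}(k)(|h-h'|+|t-t'|)^{1/2}$. So Theorem 4.1 applies to $X/\tau$, and $S:=S(X/\tau)^+$ is almost surely finite. For $h\le1/2$, concavity of the square root gives

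$$h^{-1/2}|X(h,t)|\le\tau\big(2\log(1/h)+S\ell(h)\big)^{1/2}\le b(h)+\frac{\tau S\ell(h)}{(8\log(1/h))^{1/2}}\le b(h)+\tau SD(h).$$

For $t\in[h,1-h]$ the left side equals $h^{1/2}|\int k_{h,t}\,dW|$. This proves the first claim.

For the triangular kernel and $t\notin[h,1-h]$, formula (6.5) and $\mu([-1,1])=0$ imply

$$h^{1/2}\Big|\int k_{h,t}\,dW\Big|\le2\,\mathrm{TV}(k)\,h^{-1/2}\max_{0\le s\le2h}\big(|W(s)|+|W(1)-W(1-s)|\big).$$

By the law of the iterated logarithm, $|W(s)|=O((s\log\log(1/s))^{1/2})$ almost surely as $s\downarrow0$, and likewise for $W(1)-W(1-s)$. So the right side is below $b(h)$ for all $h$ smaller than some random $h_o>0$. On $[h_o,1/2]$ it is bounded, and so is $1/D$. □

**Proof of Theorem 5.1.** The space $\Pi$ is totally bounded, so the graph of $\sigma$ has a countable dense subset. By continuity of $X$ we may again take $\Pi$ finite. Write $h=\sigma(a)^2$.

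For $m\ge4$, maximal separated sets split $\{\sigma^2\le m^22^{-m}\}$ into at most $Am^{2B+p}2^{Vm}$ cells of diameter at most $2^{1-m/2}$, and its complement into at most $A2^{Bm}$ such cells. (Take $(\xi,\delta)=(m^{-2},m^22^{-m})$ and $(2^{-m},1)$, respectively.) In each cell fix a minimizer of $\sigma$, and let $a_m$ be the one in the cell of $a$. Then $\rho(a_m,a_{m+1})^2\le16\cdot2^{-m}$, and $X(a_m)=X(a)$ for large $m$.

There is a constant $C=C(A,B,V,p)$ such that $Am^{2B+p}\le m^C$ and the number of pairs $(a_m,a_{m+1})$ is at most $e^{Cm}$. With $u_m^2:=2\log(2^{Vm}m^r)$, conditions (6.2) and (6.3) thus hold outside an event of probability at most

$$\sum_{m\ge4}\big(Km^{C-r}+Le^{Cm-Mrm/16}\big).$$

At the same stopping level as before, (6.4) is unchanged. For $r\ge5V$ we still have $u_m^2\le rm$, and also $u_m^2\le2V\log(1/h)+3r\log m$. So the supremum is again at most $36r$. □
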